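# A Short Convergence Proof for Learning Invariants with Decision Trees and Implication Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garg, Neider, Madhusudan, and Roth proved that their decision tree learner, paired with any honest teacher, finds an inductive invariant whenever one is expressible over its finite set of attributes. We give a shorter, self-contained proof for the same algorithm and for any rule that splits nodes nontrivially. We read the learner's state as a directed graph and show that it never contains a path from *true* to *false*. This one fact gives both termination and consistency of the tree construction. The proof also bounds the number of rounds by $(K+1)^2$, where $K$ is the number of classes of configurations distinguishable using thresholds no larger in absolute value than those of an invariant.

**Keywords** Invariant synthesis, ICE learning, decision trees, convergence

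## 1. Introduction

An inductive invariant can be found through a dialogue between a *learner*, which proposes candidates, and a *teacher*, which checks them against the program. The learner sees only the counterexamples that the teacher returns. Since there are usually infinitely many candidates, the dialogue may continue forever even if one of them is correct.

**Learning with Implications:** In the ICE model [7], a counterexample is a configuration to include, a configuration to exclude, or an implication between two configurations. Garg, Neider, Madhusudan, and Roth [8] adapted top-down decision tree learning [11] to this model. Their main theorem [8, Theorem 2] says that the resulting learner converges with every honest teacher, provided that some invariant is a Boolean combination of the given Boolean attributes and of inequalities comparing the given numerical attributes with integers.

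The difficulty is that the learner labels the end-points of implications greedily and never revises a label. One must show that these decisions neither contradict one another nor force opposite labels on points that the permitted tests cannot separate.

**A Proof by Reachability:** Our contribution is a simpler proof of this theorem. We represent positive examples, negative examples, implications, inseparability, and the learner's own decisions all as edges of one graph with special vertices $\top$ and $\bot$. Each way of failing produces a path from $\top$ to $\bot$. But the condition that the learner checks before creating a leaf says exactly that the leaf creates no such path. The whole argument consists of one lemma and a pigeonhole step (Section 4), and it uses no external results.

As a by-product, the bound of $2^K$ rounds implicit in [8] becomes $(K+1)^2$. Here $K\le 2^{\ell}(2M+2)^n$ for $\ell$ Boolean attributes, $n$ numerical attributes, and an invariant with thresholds in $[-M,M]$.

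**Related Work** The algorithm and the convergence theorem are from [8]. So are the ideas of increasing a threshold bound, of linking inseparable points by implications, and of maintaining a contradiction-free labeling. D'Souza et al. [4] give a short correctness proof for a related learner for Horn samples, which consults a solver before labeling each leaf. Löding, Madhusudan, and Neider [10] prove a general convergence theorem for learners that always return a simplest consistent hypothesis. We compare our proof with these in Section 5. Bouajjani, Boutglay, and Habermehl [2] reuse the learner and refer to [8] for its correctness. Feldman et al. [6] study the query complexity of invariant inference more broadly.

Our tools are standard. Writing examples as implications from *true* or to *false* appears in [4], and the graph view of such constraints goes back to work on 2-SAT [1] and Horn satisfiability [3]. That propagation over binary clauses needs no deep backtracking is known from Even, Itai, and Shamir [5]. Bounding a refinement loop by counting counterexamples is also a familiar device; see, for instance, Janota et al. [9].

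## 2. Background: Learning Decision Trees from ICE Samples

Let $D$ be the set of configurations of a program with a safety specification. By an *invariant* we mean a subset of $D$ that contains the initial configurations, excludes the unsafe ones, and is closed under transitions. We identify sets with their characteristic functions.

Fix integer-valued attributes $a_1,\dots,a_n$ and $\ell$ Boolean attributes on $D$. For $m\in\mathbb N$, an *$m$-test* is a Boolean attribute or a predicate $a_i\le c$ with $c\in\mathbb Z$ and $|c|\le m$. An *$m$-formula* is a Boolean combination of $m$-tests; a decision tree over $m$-tests is an example. Other comparisons with integers can be rewritten using $\le$.

Write $x\equiv_m y$ if $x$ and $y$ agree on all $m$-tests. This relation has at most $2^\ell(2m+2)^n$ classes, and every $m$-formula is constant on each class.

**The Teacher** An *example* demands of a hypothesis $H$ that it contain a point $x$ (positive), that it omit $x$ (negative), or that it contain $y$ if it contains $x$ (implication). A *sample* $S$ is a finite set of examples, and $T$ denotes the set of points occurring in it. A hypothesis is *consistent* with $S$ if it violates no example in $S$.

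In each round, the learner computes a hypothesis $H$ from all examples received so far. The teacher accepts if $H$ is an invariant. Otherwise it returns finitely many examples, at least one of which $H$ violates. The teacher is *honest* if it never returns an example that an invariant violates.

**The Learner** The learner of [8, Algorithms 2 and 3] keeps positive and negative marks on $T$. To *close* the marks means to propagate positive marks forward and negative marks backward along implications.

For $m=0,1,2,\dots$, the learner starts afresh from $S$ and adds the implication $(x,y)$ for all $x,y\in T$ with $x\equiv_m y$. It marks the positive and negative examples and closes the marks. It stops at the first $m$ for which no implication leads from a positive point to a negative one.

It then builds a tree recursively, starting with all of $T$ at the root:

1. A node with no negative point becomes a leaf labeled $+$. Its points are marked positive, and the marks are closed.
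2. Otherwise, a node with no positive point becomes a leaf labeled $-$. Its points are marked negative, and the marks are closed.
3. Any other node is split by an $m$-test. Its two children are processed one after the other, sharing the marks.

The test is chosen by a *split rule*, such as information gain. As in the termination argument of [8], the rule must divide the points of the node into two nonempty parts if some $m$-test does so. We assume nothing else about it.[^1]

[^1]: It suffices to search the thresholds $\pm m$ and the attribute values in the sample, as [8] does. If $a_i(x)\le c<a_i(y)$ and $|c|\le m$, then the threshold $\max(a_i(x),-m)$ lies in $[-m,m]$ and also separates $x$ from $y$.

## 3. The Learner as a Graph Algorithm

In this section we restate the learner without changing its behavior. Take two new elements $\top$ and $\bot$, each $\equiv_m$-equivalent only to itself, and put $H(\top)=1$ and $H(\bot)=0$ for every hypothesis $H$. Write positive, negative, and implication examples as edges

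$$\top\to x,\qquad x\to\bot,\qquad x\to y .$$

In all three cases, $H$ violates $u\to v$ exactly when $H(u)=1$ and $H(v)=0$.

**Definition 1** (Sample graph)**.** *The graph $\Gamma_m(S)$ has vertex set $T\cup\{\top,\bot\}$. Its edges are the examples in $S$ and the pairs $x\to y$ with $x,y\in T$ and $x\equiv_m y$, including loops. A* conflict *is a path from $\top$ to $\bot$.*

We write $u\rightsquigarrow v$ if the current graph has a path, possibly empty, from $u$ to $v$.

```
Proc Learn(S)
1   m := the least natural number such that Γ_m(S) has no conflict
2   Γ := Γ_m(S)                          (m and Γ are global)
3   return Build(T)

Proc Build(X)
4   if no x in X has x ⇝ ⊥ then
5       add ⊤ → x to Γ for all x in X; return a leaf labeled +
6   else if no x in X has ⊤ ⇝ x then
7       add x → ⊥ to Γ for all x in X; return a leaf labeled −
8   else
9       choose an m-test t that is not constant on X
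10      L := Build({x in X : t(x)})
11      R := Build({x in X : not t(x)})
12      return the tree with root t and subtrees L, R
```

**Algorithm 1:** The learner of [8] in graph notation.

This is the learner of Section 2. By the definition of closure, $x$ is marked positive exactly when $\top\rightsquigarrow x$, and negative exactly when $x\rightsquigarrow\bot$. The two stopping conditions for $m$ also agree. An implication from a positive point to a negative one lies on a conflict. Conversely, every conflict visits some $x\in T$, and the loop at $x$ is such an implication.

## 4. Convergence of the Learner

We first consider a single round.

**Lemma 1.** *If some $M$-formula is consistent with $S$, then Learn$(S)$ terminates and returns an $M$-formula consistent with $S$.*

*Proof of Lemma 1.* The given formula violates no edge of $\Gamma_M(S)$, so its value never drops from $1$ to $0$ along a path. Hence $\Gamma_M(S)$ has no conflict, and Line 1 finds some $m\le M$.

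The graph $\Gamma$ starts without a conflict and never acquires one. If Line 5 created the first conflict, the part after its last new edge would be an old path from $X$ to $\bot$, contrary to Line 4. If Line 7 created it, the part before its first new edge would be an old path from $\top$ to $X$, contrary to Line 6. So at all times,

$$\text{if }\top\rightsquigarrow u\text{ and }v\rightsquigarrow\bot,\text{ then }u\to v\text{ is not an edge of }\Gamma. \tag{1}$$

At Line 9 there are $u,v\in X$ with $\top\rightsquigarrow u$ and $v\rightsquigarrow\bot$. By (1), $u\not\equiv_m v$, so the required test exists. Both recursive calls receive smaller sets. Hence Build terminates with a tree $H$, which is an $M$-formula because $m\le M$.

Each point of $T$ has now received an edge at its leaf. Thus, for vertices $u$ and $v$, $H(u)=1$ implies $\top\rightsquigarrow u$, and $H(v)=0$ implies $v\rightsquigarrow\bot$. By (1), $H$ violates no edge of $\Gamma$, and so no example in $S$. □

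The main theorem of [8] follows, together with a bound on the number of rounds.

**Theorem 1.** *Fix $n$ numerical and $\ell$ Boolean attributes. Suppose that the program has an invariant that is an $M$-formula for some $M$, and let $K\le 2^\ell(2M+2)^n$ be the number of classes of $\equiv_M$ on $D$. Then, with any split rule as in Section 2 and any honest teacher, the learner finds an invariant within $(K+1)^2$ rounds.*

*Proof of Theorem 1.* By honesty, the given invariant is consistent with every sample that arises. By Lemma 1, each round $j$ therefore produces an $M$-formula $H_j$ consistent with all earlier examples. If $H_j$ is rejected, pick a returned example $u_j\to v_j$ that it violates.

For rejected rounds $i<j$, we cannot have both $u_i\equiv_M u_j$ and $v_i\equiv_M v_j$, since $H_j$ would then violate the earlier example $u_i\to v_i$. So different rejections give different pairs of classes. There are $K+1$ possible classes at each end of an example, and the pair $(\top,\bot)$ does not occur. Hence fewer than $(K+1)^2$ hypotheses are rejected. □

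The learner does not need to know $M$. Moreover, applying Lemma 1 with the least admissible $M$ recovers the further guarantee of [8] that each tree has the smallest threshold bound possible for its sample.

## 5. Comparison and Evaluation

**Earlier Proofs:** The proof in [8] maintains a three-clause notion of *valid sample*. It first shows that all unclassified points of a valid sample can be given the same label. It then passes to labeling only some of them and closing, a step whose verification is left to the reader. With this it proves a learner without a threshold bound correct, and finally adapts the argument to the bounded learner.

Our proof needs neither extension statement nor the intermediate learner. There is also no closure operation whose effect must be analyzed, because a leaf changes the graph only by adding edges at $\top$ or $\bot$. Table 1 matches the steps.

| Obligation | In [8] | Here |
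|---|---|---|
| The bound stays at most $M$ | Section 5, Part (a) | A path from value 1 to value 0 has a violated edge |
| Labeling a leaf is safe | Definition 1, Lemma 1, Corollary 1 | Cut a path at a new edge |
| Splits exist and the tree is consistent | Theorem 1, then Section 5, Part (b) | Two uses of (1) |
| There are finitely many rounds | Count hypotheses: $2^K$ | Count pairs of classes: $(K+1)^2$ |

**Table 1:** The steps of the two proofs.

The later short arguments do not cover these steps. In [4], a leaf is safe because the algorithm first checks it with a Horn solver. Applying that argument to the learner of [8], which makes no such check, requires proving that the check would always succeed. Inseparable points and infinite predicate sets are treated there by following [8]. The convergence theorem of [10] assumes a consistent learner with minimal hypotheses, which is the conclusion of our Lemma 1.

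**Number of Rounds:** For a fixed set of attributes, the bound in Theorem 1 is polynomial in $M$. The following example, which is not needed for the proof, shows that quadratic dependence on $K$ is unavoidable when the split rule is arbitrary.

**Example 1.** Let $k\ge1$, $M=2k+1$, and $D=\{0,\dots,M+1\}$, with the identity $x$ as the only attribute. Then $K=2k+3$. The configuration $M+1$ is initial, and $0$ and $M$ are unsafe. The transitions are all loops and all $q\to p$ with $1\le p\le k<q\le 2k$. The formula $x>M$ is an invariant.

The teacher answers the first hypothesis, *true*, with the initial configuration, both unsafe ones, and all loops. From then on $T=D$. Also $m=M$, since only the test $x\le M$ separates $M$ from $M+1$.

For $p=k,k-1,\dots,1$, the teacher now reveals the $k$ transitions $q\to p$, one per round. In these rounds, the split rule uses $x\le p$ at the root and splits off the smallest point at every other inner node. The set $\{0,\dots,p\}$ becomes a negative leaf, and each of $p+1,\dots,2k$ gets a leaf of its own.

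If $q\to p$ is not yet revealed, then $q$ reaches only itself and the points $p+1,\dots,k$, whose leaves are positive. So $q$ is labeled positive, and the hypothesis does violate $q\to p$. The dialogue therefore lasts more than $k^2=(K-3)^2/4$ rounds. ⌟

## 6. Conclusions

The correctness of the ICE decision tree learner rests on one property: its leaf conditions prevent any path from $\top$ to $\bot$. Given an honest teacher and an expressible invariant, a pigeonhole argument on counterexamples then gives convergence within $(K+1)^2$ rounds. Example 1 uses an adversarial split rule, and we leave open whether the information gain rules of [8] admit a smaller bound.
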